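# Gradient projection method on the sphere: sharp step-sizes and convergence to minimizers over polyhedral and Lorentz cones

Claude

*Autonomous unpublished manuscript*

**Abstract**
Ferreira, Gao, Németh and Rigó proved that, for suitable constant step-sizes, the cluster points of the gradient projection method on a closed spherically convex set are stationary. We find the optimal step-size bound and, for quadratic forms, strengthen stationarity to optimality on two classes of cones. If the gradient is $L$-Lipschitz and bounded by $\zeta$, stationarity holds for step-sizes $\alpha\le\arctan(2\zeta/L)/\zeta$. For a quadratic form whose eigenvalues have spread $\Delta$, it holds for $\alpha\Delta<c_*\approx0.978$. Neither bound can be increased on spheres of dimension at least two. Now let the objective be quadratic and $\alpha\Delta<c_*$. On every polyhedral cone and from every fixed initial point, the method converges linearly to a strict local minimizer for almost every operator, without damping or noise. On the Lorentz cone, for every operator, one of two mirror-image random initial points leads to the global minimum with probability one.

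**Keywords** Gradient projection method on the sphere · Copositivity · Saddle points · Rank-one perturbations

**Mathematics Subject Classification** 90C30 · 90C26 · 90C33

## 1 Introduction

We study which points the gradient projection method on the sphere finds when it is used to test copositivity. An operator is $\mathcal K$-copositive if its quadratic form is nonnegative on the cone $\mathcal K$. This property enters existence theorems for complementarity problems [1], and deciding it is co-NP-complete already for the nonnegative orthant [2]. Ferreira, Gao, Németh and Rigó [1] proposed to minimize the form over the intersection $\mathcal C$ of $\mathcal K$ with the unit sphere by an intrinsic gradient projection method. Their main result [1, Theorems 9 and 10] applies to any function whose gradient is $L$-Lipschitz and bounded by $\zeta$ on $\mathcal C$. If the step-size satisfies

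$$0<\alpha<\min\{2\theta/L,\ \arccos(\theta)/\zeta\}\quad\text{for some }\theta\in(0,1),\tag{1}$$

then all cluster points are stationary, and the shortest of the first $N$ steps has length $O(1/\sqrt N)$.

Several later papers address step-sizes and rates. Ferreira et al. [3] obtained stationarity for $\alpha<2/L$ on Hadamard manifolds. Bergmann et al. [4] treated an intrinsic proximal gradient method under bounded curvature, with a locally Lipschitz nonsmooth term and step-sizes below $1/L$. Xu and Wu [5] analysed a different method, which projects in the tangent space. Chen, Pan and Qi [6, Proposition 3.4] proved that a quadratic form on the intersection of the sphere and a polyhedral cone has Kurdyka–Łojasiewicz exponent $1/2$. Together with the descent framework of [7], this gives linear convergence to a *stationary* point. None of these results says that the limit is a minimizer.

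Without constraints, gradient descent avoids strict saddle points from almost every initial point [8]. Nouiehed, Lee and Razaviyayn [9] showed that this fails for gradient projection. A projection can send an open set into a lower-dimensional face, so a stable manifold of measure zero can still attract a set of positive measure. For generic semialgebraic problems, convergence to local minimizers has been recovered by changing the method: Davis and Drusvyatskiy [10] damp the iteration, and Davis, Drusvyatskiy and Jiang [11] add noise to it. For the trust region subproblem, Beck and Vaisbourd [12] and Carmon and Duchi [13] obtained global optimality from an invariant sign condition.

In this paper we leave the method of [1] unchanged and prove the following.

- Under the hypotheses of [1], condition (1) can be replaced by the weaker condition $\alpha\le\arctan(2\zeta/L)/\zeta$ (Theorem 1). For quadratic forms with eigenvalue spread $\Delta$, it suffices that $\alpha\Delta<c_*\approx0.978$ (Theorem 2). Both bounds are optimal on spheres of dimension at least two.
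- For quadratic forms on a polyhedral cone, with $\alpha\Delta<c_*$ and any fixed initial point, the limit is a strict local minimizer for almost every operator (Corollary 1). More precisely, on a line $A+t\,b\otimes b$ satisfying an explicit cyclicity condition, only countably many $t$ are exceptional (Theorem 3). This is our main result. We know of no earlier result of this kind for the undamped, noiseless method.
- For every quadratic form on the Lorentz cone, with $\alpha\Delta<c_*$, two random runs find the global minimum value with probability one (Theorem 4). Here we adapt the sign argument of [12, 13].

The idea behind Theorem 3 is that, once the faces visited by the iterates are fixed, each iterate extends holomorphically in $t$. Analytic continuation in $t$ permutes the eigenvectors on a face. An iterate that stays orthogonal to the lowest eigenvector must therefore be orthogonal to all of them, which is impossible.

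The paper is organized as follows. Section 2 collects facts on quadratic forms over cones and proves the continuation lemma. Section 3 determines the step-size range for general functions. Section 4 is devoted to quadratic forms, with polyhedral cones in Sect. 4.1 and the Lorentz cone in Sect. 4.2. Section 5 states what remains open.

### 1.1 Notations

Let $\mathbb V$ be a Euclidean space of dimension $n+1\ge2$, with unit sphere $\mathbb S^n$ and intrinsic distance $d(p,q)=\arccos\langle p,q\rangle$. Throughout, $\mathcal K\neq\{0\}$ is a pointed closed convex cone and $\mathcal C=\mathcal K\cap\mathbb S^n$. These sets $\mathcal C$ are exactly the nonempty proper closed spherically convex sets [1, Proposition 5]. For distinct $p,q\in\mathcal C$ we can write

$$q=\cos(d)\,p+\sin(d)\,e,\qquad d=d(p,q)\in(0,\pi),\quad \|e\|=1,\quad e\perp p,\tag{2}$$

and the arc $\cos(s)p+\sin(s)e$, $0\le s\le d$, lies in $\mathcal C$. The exponential map is $\exp_pv=\cos(\|v\|)p+\sin(\|v\|)v/\|v\|$. We denote by $P_{\mathcal K}$ the Euclidean projection onto $\mathcal K$, and by $\mathcal P_{\mathcal C}(y)$ the set of points of $\mathcal C$ nearest to $y\in\mathbb S^n$.

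For a differentiable $f:\mathbb S^n\to\mathbb R$, write $g=\operatorname{grad}f$ and $f^*=\min_{\mathcal C}f$. For $p\in\mathcal C$, define

$$N(p)=\{u\in\mathbb V:\langle u,p\rangle=0,\ \langle u,q\rangle\le0\ \ \forall q\in\mathcal C\},\qquad \chi(p)=\min_{u\in N(p)}\|g(p)+u\|.$$

The point $p$ is *stationary* if $\langle g(p),q\rangle\ge0$ for all $q\in\mathcal C$, or equivalently if $\chi(p)=0$. In general,

$$\langle g(p),q\rangle\ge-\chi(p)\qquad\forall p,q\in\mathcal C.\tag{3}$$

By Moreau's decomposition, if $P_{\mathcal K}z$ is a positive multiple of $p\in\mathcal C$, then $z-P_{\mathcal K}z\in N(p)$. Finally, $(b\otimes b)x=\langle b,x\rangle b$, and "countable" includes "finite".

## 2 Copositivity with respect to cones

Let $A$ be a self-adjoint operator on $\mathbb V$ and set $\Delta(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. The operator $A$ is $\mathcal K$-copositive exactly when the problem

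$$\min\{f(p):=\langle Ap,p\rangle\ :\ p\in\mathcal C\}\tag{4}$$

has a nonnegative optimal value. For this function, $g(p)=2(Ap-f(p)p)$.

Suppose that $\mathcal K$ is polyhedral. Each $p\in\mathcal C$ lies in the relative interior $\operatorname{ri}F$ of exactly one nonzero face $F$. Let $E_F$ be the span of $F$, let $\Pi_F$ be the orthogonal projection onto $E_F$, and let $A_F=\Pi_FA|_{E_F}$. The next lemma records standard facts in the form that we need.

**Lemma 1** *Let $\mathcal K$ be polyhedral and $p\in\mathcal C\cap\operatorname{ri}F$. For problem (4), the following hold.*

(i) *$N(p)\perp E_F$. Moreover, $P_{\mathcal K}z=\Pi_Fz$ whenever $P_{\mathcal K}z\in\operatorname{ri}F$.*

(ii) *$\|A_Fp-f(p)p\|\le\chi(p)/2$. In particular, if $p$ is stationary, then it is an eigenvector of $A_F$.*

(iii) *Assume that $p$ is stationary, that $\mathcal K\cap g(p)^\perp=F$, and that $f(p)$ is the least eigenvalue of $A_F$ and is simple. Then there is $\kappa>0$ such that $f(q)\ge f(p)+\kappa\|q-p\|^2$ for all $q\in\mathcal C$ near $p$.*

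**Proof** If $v\in E_F$, then $p\pm\epsilon v\in\mathcal K$ for small $\epsilon>0$. Hence $\langle u,v\rangle=0$ for all $u\in N(p)$. Applying this to $u=z-P_{\mathcal K}z$ completes the proof of (i). Item (ii) follows from $2(A_Fp-f(p)p)=\Pi_F(g(p)+u)$ for $u\in N(p)$.

To prove (iii), put $\lambda=f(p)$. For $q\in\mathcal C$,

$$f(q)-\lambda=\langle(A-\lambda I)(q-p),q-p\rangle+\langle g(p),q\rangle,$$

and the last term is nonnegative. If (iii) fails, there are $q_j\to p$ in $\mathcal C\setminus\{p\}$ with $f(q_j)-\lambda<\|q_j-p\|^2/j$. We may assume that $(q_j-p)/\|q_j-p\|$ converges to a unit vector $h\perp p$. The identity gives $\langle(A-\lambda I)h,h\rangle\le0$. It also gives $\langle g(p),q_j-p\rangle=O(\|q_j-p\|^2)$, so $\langle g(p),h\rangle=0$.

The cone $\mathcal K+\mathbb Rp$ is polyhedral, hence closed, so $h=y+sp$ with $y\in\mathcal K$ and $s\in\mathbb R$. Then $y\in\mathcal K\cap g(p)^\perp=F$, and $h\in E_F$. Since $h\perp p$ and $\lambda$ is the simple least eigenvalue of $A_F$, we get $\langle(A-\lambda I)h,h\rangle>0$, a contradiction. □

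**Definition 1** A vector $b$ is *cyclic* for a self-adjoint operator $B$ if no eigenvector of $B$ is orthogonal to $b$. For polyhedral $\mathcal K$, the pair $(A,b)$ is *$\mathcal K$-cyclic* if $\Pi_Fb$ is cyclic for $A_F$ for every nonzero face $F$.

In dimension $l$, the vector $b$ is cyclic for $B$ if and only if $\det[b,Bb,\dots,B^{l-1}b]\ne0$. In that case $B$ has simple eigenvalues. Moreover, $b$ is then cyclic for $B+t\,b\otimes b$ for every real $t$, since an eigenvector of this operator orthogonal to $b$ would be an eigenvector of $B$.

Call $\Omega\subseteq\mathbb C$ *co-countable* if it is open and its complement is countable. Such a set is connected. Removing from it the zeros of a holomorphic function that is not identically zero leaves a co-countable set. Inner products are extended *bilinearly* to complexified spaces.

The following lemma is the key tool. For a constant vector $x$, it is a finite-dimensional case of the cyclicity results of Abakumov, Liaw and Poltoratski [14]. We need $x$ to depend on the parameter.

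**Lemma 2** *Let $b$ be cyclic for a self-adjoint operator $B$ on a Euclidean space $E\ne\{0\}$. Let $\Omega$ be co-countable, and let $x:\Omega\to E\otimes\mathbb C$ be holomorphic and not identically zero. Then there are only countably many real $t\in\Omega$ for which $x(t)$ is orthogonal to some eigenvector of $B+t\,b\otimes b$.*

**Proof** For $\lambda$ outside the spectrum of $B$, put

$$e(\lambda)=(B-\lambda I)^{-1}b,\qquad m(\lambda)=\langle b,e(\lambda)\rangle.$$

The function $m$ is rational and nonconstant.

Let $t\neq0$ be real, and let $v$ be an eigenvector of $B+t\,b\otimes b$ with eigenvalue $\lambda$. Then $(B-\lambda I)v=-t\langle b,v\rangle b$ and $\langle b,v\rangle\ne0$. If $\lambda$ were an eigenvalue of $B$, pairing this equation with a corresponding eigenvector would contradict cyclicity. Thus $v=-t\langle b,v\rangle e(\lambda)$. Pairing with $b$ gives the classical secular equation $t=-1/m(\lambda)$.

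The set

$$\Lambda=\{\lambda\in\mathbb C\setminus\operatorname{spec}B:\ m(\lambda)\ne0,\ -1/m(\lambda)\in\Omega\}$$

is co-countable, and the function

$$\Phi(\lambda)=\langle x(-1/m(\lambda)),e(\lambda)\rangle$$

is holomorphic on $\Lambda$. Suppose that $\Phi\equiv0$. Then, for every real $t\in\Omega\setminus\{0\}$, the vector $x(t)$ is orthogonal to *all* eigenvectors of $B+t\,b\otimes b$. These contain a basis, so $x(t)=0$. The identity theorem gives $x\equiv0$, which is excluded.

Hence $\Phi$ has countably many zeros. Every nonzero $t$ as in the statement equals $-1/m(\lambda)$ for one of them. □

## 3 Gradient projection method on the sphere

In this section $f:\mathbb S^n\to\mathbb R$ is any differentiable function satisfying the assumptions of [1]:

**(H1)** There are $L,\zeta>0$ such that $\|P_{pq}g(p)-g(q)\|\le L\,d(p,q)$ and $\|g(p)\|\le\zeta$ for all $p,q\in\mathcal C$. Here $P_{pq}$ is parallel transport along the minimal geodesic.

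### 3.1 Basic results

Integration along the arc in (2) gives

$$f(q)\le f(p)+d\,\langle g(p),e\rangle+\tfrac L2d^2.\tag{5}$$

The transport $P_{pq}$ is the restriction of a plane rotation through the angle $d$. Therefore

$$\|g(q)-g(p)\|\le(L+\zeta)\,d(p,q).\tag{6}$$

### 3.2 Projection onto a closed spherically convex set

For $\alpha>0$ and $p\in\mathcal C$ with $\alpha\|g(p)\|<\pi/2$, define

$$\tau(p)=\frac{\tan(\alpha\|g(p)\|)}{\|g(p)\|},\qquad z(p)=p-\tau(p)g(p),$$

with $\tau(p)=\alpha$ if $g(p)=0$. Then $\tau(p)\ge\alpha$, the value $\tau(p)$ increases with $\|g(p)\|$, and

$$\exp_p(-\alpha g(p))=\cos(\alpha\|g(p)\|)\,z(p).\tag{7}$$

**Lemma 3** *The set $\mathcal P_{\mathcal C}(\exp_p(-\alpha g(p)))$ consists of the single point $p^+=P_{\mathcal K}z(p)/\|P_{\mathcal K}z(p)\|$. With $d=d(p,p^+)$, the following hold.*

(i) *If $d>0$ and $p^+$ is written as in (2), then $d<\pi/2$ and $\langle g(p),e\rangle\le-\tan(d)/\tau(p)$.*

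(ii) *$\chi(p^+)\le\|g(p^+)-g(p)\|+d/\alpha$.*

**Proof** Write $z=z(p)$ and $\tau=\tau(p)$. By (7), the projection maximizes $\langle z,\cdot\rangle$ over $\mathcal C$. For $q\in\mathcal C$ we have $\langle z,q\rangle\le\langle P_{\mathcal K}z,q\rangle\le\|P_{\mathcal K}z\|$. Taking $q=p$ shows that $\|P_{\mathcal K}z\|\ge1$. Both inequalities are equalities exactly when $q=p^+$.

For (i), put $a=-\tau\langle g(p),e\rangle$. On the arc from $p$ to $p^+$, the function $\langle z,\cdot\rangle$ equals $\cos s+a\sin s$, and it is maximal at $s=d$. Comparison with $s=0$ gives $a>0$. The derivative at $s=d$ is nonnegative, so $a\cos d\ge\sin d>0$. This proves (i).

For (ii), let $u=z-P_{\mathcal K}z\in N(p^+)$, and let $Q$ be the orthogonal projection onto $(p^+)^\perp$. Then $u=Qp-\tau Qg(p)$, so

$$g(p^+)+u/\tau=Q\big(g(p^+)-g(p)\big)+Qp/\tau.$$

Since $\|Qp\|=\sin d$ and $\tau\ge\alpha$, item (ii) follows. □

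### 3.3 Convergence analysis

We consider the iteration of [1, Algorithm 1]. By Lemma 3 it is well defined whenever $\alpha\zeta<\pi/2$. We omit the stopping test, since the sequence is constant once it reaches a stationary point.

---

**Algorithm 1: Gradient projection method on $\mathbb S^n$ with constant step-size**

*Step 0.* Choose $\alpha\in(0,\pi/(2\zeta))$ and $p_0\in\mathcal C$. Put $k=0$.

*Step 1.* Compute $p_{k+1}=\mathcal P_{\mathcal C}(\exp_{p_k}(-\alpha g(p_k)))$.

*Step 2.* Increase $k$ by one and repeat Step 1.

---

We write $d_k=d(p_k,p_{k+1})$. The next lemma supplies the counterexamples for large step-sizes.

**Lemma 4** *Let $e_0,e_1$ be orthonormal, $\gamma(s)=\cos(s)e_0+\sin(s)e_1$, and $\mathcal C=\gamma([-\delta,\delta])$ with $0<\delta<\pi/4$. Assume that $f$ is invariant under the reflection in $e_1^\perp$ and that*

$$\tau(\gamma(\delta))\,\langle g(\gamma(\delta)),\gamma'(\delta)\rangle\ge\tan(2\delta).\tag{8}$$

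*Then Algorithm 1, started at $\gamma(\delta)$, alternates between $\gamma(\delta)$ and $\gamma(-\delta)$. Neither point is stationary.*

**Proof** Write the left side of (8) as $\tan\psi$, with $2\delta\le\psi<\pi/2$. Then $\langle z(\gamma(\delta)),\gamma(s)\rangle$ is a positive multiple of $\cos(s-\delta+\psi)$, which decreases on $[-\delta,\delta]$. So the next iterate is $\gamma(-\delta)$. Also,

$$\langle g(\gamma(\delta)),\gamma(-\delta)\rangle=-\sin(2\delta)\langle g(\gamma(\delta)),\gamma'(\delta)\rangle<0.$$

Symmetry gives the remaining assertions. □

**Theorem 1** *Let $\alpha_*=\arctan(2\zeta/L)/\zeta$.*

(i) *Assume (H1) and $0<\alpha\le\alpha_*$. Then $f(p_k)$ is nonincreasing, $\chi(p_{k+1})\le(L+\zeta+1/\alpha)d_k\to0$, and every cluster point is stationary. If $\alpha<\alpha_*$, then $\eta:=\zeta\cot(\alpha\zeta)-L/2$ is positive and*

$$\min_{0\le k\le N}d_k\le\sqrt{\frac{f(p_0)-f^*}{\eta\,(N+1)}}.$$

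(ii) *If $n\ge2$ and $\alpha_*<\alpha<\pi/(2\zeta)$, then there are $\mathcal C$, a smooth $f$ satisfying (H1), and $p_0$ such that no cluster point is stationary.*

**Proof** Put $\bar\tau=\tan(\alpha\zeta)/\zeta$. Then $\tau(p)\le\bar\tau$ on $\mathcal C$ and $\eta=1/\bar\tau-L/2$. Note that $\eta\ge0$ exactly when $\alpha\le\alpha_*$. By (5), Lemma 3(i) and $\tan d\ge d+d^3/3$,

$$f(p_k)-f(p_{k+1})\ge\frac{d_k\tan d_k}{\bar\tau}-\frac L2d_k^2\ge\eta\,d_k^2+\frac{d_k^4}{3\bar\tau}.$$

For $\alpha\le\alpha_*$, summation gives $d_k\to0$, and it gives the stated bound when $\eta>0$. The estimate for $\chi(p_{k+1})$ follows from Lemma 3(ii) and (6). Passing to the limit in (3) shows that the cluster points are stationary.

For (ii), take orthonormal $e_0,e_1,e_2$ and the arc $\mathcal C$ of Lemma 4, with $L\delta<\zeta$. Near $\mathcal C$, let

$$f(p)=\frac L2\arctan^2\!\frac{\langle p,e_1\rangle}{\langle p,e_0\rangle}+\sqrt{\zeta^2-L^2\delta^2}\,\langle p,e_2\rangle,$$

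and extend $f$ to the sphere with a smooth cutoff depending on $\langle p,e_0\rangle$. Then

$$g(\gamma(s))=Ls\,\gamma'(s)+\sqrt{\zeta^2-L^2\delta^2}\,e_2.$$

The fields $\gamma'$ and $e_2$ are parallel along $\gamma$, so (H1) holds, and $\|g(\gamma(\delta))\|=\zeta$. Condition (8) becomes $\bar\tau L\delta\ge\tan(2\delta)$. It holds for small $\delta$ because $\bar\tau L>2$. □

**Remark 1** Condition (1) implies $\alpha L<2\cos(\alpha\zeta)$, whereas Theorem 1 requires only $\alpha L\le2\alpha\zeta\cot(\alpha\zeta)$. Under (1), our $\eta$ also exceeds the constant $\theta/\alpha-L/2$ of [1, Theorem 10]. A factor of the form $r\cot r$ already appears in [4] through Hessian comparison. The gain over (1) is moderate, but by (ii) no further gain is possible.

## 4 Special case: quadratic forms

We return to problem (4), with $\Delta=\Delta(A)>0$. Expanding the inequality $\langle(\lambda_{\max}I-A)(A-\lambda_{\min}I)p,p\rangle\ge0$ gives

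$$\|g(p)\|^2\le4(\lambda_{\max}-f(p))(f(p)-\lambda_{\min})\le\Delta^2.\tag{9}$$

The Hessian on the sphere satisfies $\langle\operatorname{Hess}f(p)e,e\rangle=2(\langle Ae,e\rangle-f(p))$ for unit vectors $e\perp p$. Thus (H1) holds with $L=2\Delta$ and $\zeta=\Delta$. With these constants, (1) allows $\alpha\Delta$ up to about $0.739$, and Theorem 1 allows $\alpha\Delta\le\pi/4$. The true threshold is

$$c_*:=\inf_{s>0}\frac{(1+s^2)\arctan(2s)}{2s}\approx0.978.$$

Letting $s\to0$ shows that $c_*\le1$.

**Theorem 2** *Consider problem (4) and put $c=\alpha\Delta$.*

(i) *If $0<c<c_*$, then*

$$\tau(p)\,(\lambda_{\max}-f(p))<1\qquad\forall p\in\mathcal C,\tag{10}$$

*and there is $\beta>0$, depending only on $\alpha$ and $\Delta$, such that*

$$f(p_k)-f(p_{k+1})\ge\beta\,\chi(p_{k+1})^2.\tag{11}$$

*Moreover, $d_k\to0$ and every cluster point is stationary.*

(ii) *If $n\ge2$ and $c_*<c<\pi/2$, then there are a polyhedral cone, an operator with spread $\Delta$, and $p_0$ such that no cluster point is stationary.*

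**Proof** For $0<c<\pi/2$, the function

$$\psi_c(\varphi)=\frac{\tan(c\sin2\varphi)}{2\tan\varphi}$$

extends continuously to $[0,\pi/2]$, with $\psi_c(0)=c$ and $\psi_c(\pi/2)=0$. Put $s=\tan\varphi$. In the open interval, $\psi_c(\varphi)-1$ has the sign of $c-(1+s^2)\arctan(2s)/(2s)$. Hence $\vartheta:=\max\psi_c$ satisfies $\vartheta<1$ if $c<c_*$, and $\vartheta>1$ if $c>c_*$.

Let $c<c_*$ and $p\in\mathcal C$, and write $\lambda_{\max}-f(p)=\Delta\cos^2\varphi$. By (9), $\|g(p)\|\le\Delta\sin2\varphi$. Therefore

$$\tau(p)(\lambda_{\max}-f(p))\le\psi_c(\varphi)\le\vartheta,$$

which gives (10). If $p^+\ne p$ is written as in (2), Lemma 3(i) yields

$$f(p^+)-f(p)=\sin^2d\,\big(\langle Ae,e\rangle-f(p)\big)+\sin d\cos d\,\langle g(p),e\rangle\le-\frac{1-\vartheta}{\tau(p)}\sin^2d.$$

Since $\tau(p)\le\tan(c)/\Delta$ and $\sin d\ge2d/\pi$, we obtain

$$f(p_k)-f(p_{k+1})\ge\frac{4(1-\vartheta)\Delta}{\pi^2\tan c}\,d_k^2.$$

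Thus $d_k\to0$. Lemma 3(ii) and (6) give $\chi(p_{k+1})\le(3\Delta+1/\alpha)d_k$. This proves (11), and stationarity follows from (3).

For (ii), choose $\varphi\in(0,\pi/2)$ with $\psi_c(\varphi)>1$, and orthonormal vectors $v_1,v_2,v_3$. Let $A$ be $\Delta$ times the orthogonal projection onto the span of $v_1,v_2$. We apply Lemma 4 with $e_0=\sin(\varphi)v_1+\cos(\varphi)v_3$ and $e_1=v_2$. Here

$$f(\gamma(s))=\Delta\sin^2\varphi+\Delta\cos^2\varphi\,\sin^2s,$$

so (8) reads $\tau(\gamma(\delta))\Delta\cos^2\varphi\ge1/\cos(2\delta)$. For this operator, the first inequality in (9) is an equality. Hence the left side tends to $\psi_c(\varphi)>1$ as $\delta\to0$, and (8) holds for small $\delta$. □

### 4.1 Polyhedral cones

In this subsection $\mathcal K$ is polyhedral. We first improve the order of the complexity bound for every operator, at the price of a constant that counts faces. The argument counts near-critical values, an idea that goes back to Yomdin [15].

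**Proposition 1** *Let $0<\alpha\Delta<c_*$ and $\nu=\sum_F\dim F$, where the sum is over the faces of $\mathcal K$. Then, for all $N\ge1$,*

$$\min_{1\le k\le N}\chi(p_k)\le\frac{\nu\,(\Delta+4/\beta)}{N}.$$

**Proof** Consider the indices $k\ge1$ with $r<\chi(p_k)\le2r$. By Lemma 1(ii), the values $f(p_k)$ lie within $r$ of the eigenvalues of the operators $A_F$, and there are at most $\nu$ such eigenvalues. By (11), any two of these values differ by more than $\beta r^2$. So there are at most $\nu(1+2/(\beta r))$ such indices.

Let $0<\epsilon<\Delta$, and recall that $\chi\le\Delta$. Sum over $r=2^j\epsilon$ with $0\le j<\lceil\log_2(\Delta/\epsilon)\rceil$. There are at most $\Delta/\epsilon$ terms. Hence at most $\nu(\Delta+4/\beta)/\epsilon$ indices $k\ge1$ satisfy $\chi(p_k)>\epsilon$, and the claim follows. □

We now turn to the nature of the limit. Fix a $\mathcal K$-cyclic pair $(A,b)$, a step-size $\alpha>0$ and a point $p_0\in\mathcal C$. Put

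$$A_t=A+t\,b\otimes b.$$

Call $t\in\mathbb R$ *admissible* if $0<\alpha\Delta(A_t)<c_*$. For admissible $t$, let $p_k(t)$ be the iterates of Algorithm 1 for $f(p)=\langle A_tp,p\rangle$, and let $F_k(t)$ be the face with $p_k(t)\in\operatorname{ri}F_k(t)$. Note that $(A_t)_F=A_F+t\,\Pi_Fb\otimes\Pi_Fb$, and that this operator has simple eigenvalues for every real $t$.

**Lemma 5** *There is a countable set $\mathcal T_0\subset\mathbb R$ with the following property. For every admissible $t\notin\mathcal T_0$ and every $k\ge1$, the iterate $p_k(t)$ is not orthogonal to any eigenvector of $(A_t)_{F_k(t)}$.*

**Proof** Fix a finite sequence of faces $(G_1,\dots,G_k)$, and let $\mathcal I$ be the set of admissible $t$ with $F_j(t)=G_j$ for $j=1,\dots,k$. There are countably many such sequences. It therefore suffices to treat the $k$-th iterate for $t\in\mathcal I$, and we may assume that $\mathcal I\ne\varnothing$.

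We construct co-countable sets $\Omega_j\supseteq\mathcal I$ and holomorphic maps $x_j:\Omega_j\to\mathbb V\otimes\mathbb C$, for $j=0,\dots,k$, such that $x_j(t)$ is a positive multiple of $p_j(t)$ whenever $t\in\mathcal I$. Start with $\Omega_0=\mathbb C$ and $x_0\equiv p_0$.

Suppose that $x_j$ has been constructed, with $j<k$. The holomorphic function $\langle x_j,x_j\rangle$ is positive on $\mathcal I$. Hence

$$\Omega_{j+1}=\{t\in\Omega_j:\langle x_j(t),x_j(t)\rangle\ne0\}$$

is co-countable and contains $\mathcal I$. On this set, define

$$v_j=2\left(A_tx_j-\frac{\langle A_tx_j,x_j\rangle}{\langle x_j,x_j\rangle}\,x_j\right),\qquad \sigma_j=\frac{\langle v_j,v_j\rangle}{\langle x_j,x_j\rangle},$$

$$x_{j+1}=\Pi_{G_{j+1}}\left(\cos(\alpha\sqrt{\sigma_j})\,x_j-\frac{\sin(\alpha\sqrt{\sigma_j})}{\sqrt{\sigma_j}}\,v_j\right).$$

The functions $\cos(\alpha\sqrt\sigma)$ and $\sin(\alpha\sqrt\sigma)/\sqrt\sigma$ are entire in $\sigma$, so $x_{j+1}$ is holomorphic.

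Let $t\in\mathcal I$ and $x_j=\rho\,p_j$ with $\rho>0$. Then $v_j=\rho\,g(p_j)$ and $\sigma_j=\|g(p_j)\|^2$. By (7), $x_{j+1}$ is a positive multiple of $\Pi_{G_{j+1}}z(p_j)$. By Lemmas 1(i) and 3, this vector equals $P_{\mathcal K}z(p_j)$, which is a positive multiple of $p_{j+1}$. This completes the construction.

The map $x_k$ takes values in $E_{G_k}\otimes\mathbb C$ and does not vanish on $\mathcal I$. Now apply Lemma 2 to $x_k$, with the operator $A_{G_k}$ and the vector $\Pi_{G_k}b$. □

**Theorem 3** *Let $\mathcal K$ be polyhedral, let $(A,b)$ be $\mathcal K$-cyclic, and fix $\alpha>0$ and $p_0\in\mathcal C$. There is a countable set $\mathcal T\subset\mathbb R$ such that, for every $t\notin\mathcal T$ with $0<\alpha\Delta(A_t)<c_*$, Algorithm 1 applied to $f(p)=\langle A_tp,p\rangle$ has the following properties.*

(i) *The sequence $(p_k)$ converges to a point $\bar p$. If $F$ is the face with $\bar p\in\operatorname{ri}F$, then $p_k\in\operatorname{ri}F$ for all large $k$.*

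(ii) *The point $\bar p$ is a strict local minimizer: for some $\kappa>0$, we have $f(q)\ge f(\bar p)+\kappa\|q-\bar p\|^2$ for all $q\in\mathcal C$ near $\bar p$.*

(iii) *If $\lambda_1<\dots<\lambda_l$ are the eigenvalues of $(A_t)_F$, then $f(\bar p)=\lambda_1$ and*

$$\lim_{k\to\infty}d(p_k,\bar p)^{1/k}=\max_{2\le i\le l}\big|1-2\tau(\bar p)(\lambda_i-\lambda_1)\big|<1,$$

*where the maximum is $0$ if $l=1$.*

**Proof** For each pair of nonzero faces $F\subsetneq G$, the space $E_F=E_G\cap E_F$ is a proper subspace of $E_G$, because $F=\mathcal K\cap E_F$. Choose a nonzero vector $v_{F,G}\in E_G$ orthogonal to $E_F$. By Lemma 2 with the constant map $x\equiv v_{F,G}$, only countably many $t$ make $v_{F,G}$ orthogonal to an eigenvector of $(A_t)_G$. Let $\mathcal T$ consist of all these values together with $\mathcal T_0$. Fix an admissible $t\notin\mathcal T$.

*Convergence.* Each $(A_t)_F$ has simple eigenvalues, so by Lemma 1(ii) there are finitely many stationary points. By Theorem 2, all cluster points are stationary and $d_k\to0$. Hence $(p_k)$ converges to a stationary point $\bar p$. Let $F$ be the face with $\bar p\in\operatorname{ri}F$.

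*Strict complementarity.* Since $\langle g(\bar p),\cdot\rangle\ge0$ on $\mathcal K$, the set $G=\mathcal K\cap g(\bar p)^\perp$ is a face. It contains $\bar p$, hence it contains $F$. As $\Pi_Gg(\bar p)=0$, the point $\bar p$ is an eigenvector of $(A_t)_G$. If $G\ne F$, this eigenvector is orthogonal to $v_{F,G}$, contrary to $t\notin\mathcal T$. Thus

$$\mathcal K\cap g(\bar p)^\perp=F.\tag{12}$$

*Identification of the face.* This step is the classical argument of Burke and Moré [16]. Stationarity gives $P_{\mathcal K}z(\bar p)=\bar p$. By continuity,

$$u_k:=z(p_k)-P_{\mathcal K}z(p_k)\longrightarrow-\tau(\bar p)g(\bar p),\qquad u_k\in N(p_{k+1}).$$

Suppose that $p_{k+1}\in\operatorname{ri}G'$ for infinitely many $k$, where $G'$ is a face. Then $\bar p\in G'$, so $F\subseteq G'$. By Lemma 1(i), $u_k\perp E_{G'}$ for these $k$, so $g(\bar p)\perp E_{G'}$. Now (12) gives $G'\subseteq F$. Since there are finitely many faces, there is $k_0\ge1$ with $p_k\in\operatorname{ri}F$ for all $k\ge k_0$. This proves (i).

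*The limit is the lowest eigenvector.* Let $w_1,\dots,w_l$ be orthonormal eigenvectors of $(A_t)_F$ for $\lambda_1,\dots,\lambda_l$, and put $\xi_{i,k}=\langle p_k,w_i\rangle$. By Lemma 5, $\xi_{i,k}\ne0$ for all $i$ and all $k\ge k_0$. For these $k$, the point $p_{k+1}$ is a positive multiple of $\Pi_Fz(p_k)$. Therefore

$$\frac{\xi_{i,k+1}}{\xi_{1,k+1}}=\frac{\omega_{i,k}}{\omega_{1,k}}\,\frac{\xi_{i,k}}{\xi_{1,k}},\qquad \omega_{i,k}:=1-2\tau(p_k)\big(\lambda_i-f(p_k)\big).\tag{13}$$

Since $f(p_k)\ge\lambda_1$, we have $\omega_{1,k}\ge1$. Since $\lambda_1\le\lambda_i\le\lambda_{\max}(A_t)$, inequality (10) gives $-1<\omega_{i,k}\le\omega_{1,k}$. Hence $|\omega_{i,k}|\le\omega_{1,k}$, and each ratio $|\xi_{i,k}/\xi_{1,k}|$ is nonincreasing for $k\ge k_0$. From $\xi_{1,k}^{-2}=\sum_i(\xi_{i,k}/\xi_{1,k})^2$ we see that $|\xi_{1,k}|$ is nondecreasing, so $\langle\bar p,w_1\rangle\ne0$.

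But $\bar p$ is an eigenvector of $(A_t)_F$, whose eigenvalues are simple. Thus $\bar p=\pm w_1$ and $f(\bar p)=\lambda_1$. Together with (12) and Lemma 1(iii), this proves (ii).

*The rate.* If $l=1$, then $p_k=\bar p$ for $k\ge k_0$. Otherwise, for $i\ge2$,

$$\omega_{i,k}/\omega_{1,k}\longrightarrow1-2\tau(\bar p)(\lambda_i-\lambda_1),$$

and this limit lies in $(-1,1)$ by (10). By (13), the $k$-th root of $|\xi_{i,k}/\xi_{1,k}|$ tends to the absolute value of this limit. Item (iii) follows from $\tan^2d(p_k,\bar p)=\sum_{i\ge2}(\xi_{i,k}/\xi_{1,k})^2$. □

Cyclicity holds for almost every operator, which leads to the following statement. Almost every operator is understood with respect to Lebesgue measure on the space of self-adjoint operators.

**Corollary 1** *Let $\mathcal K$ be polyhedral and $\alpha>0$. Consider only operators whose spread $\Delta$ satisfies $0<\alpha\Delta<c_*$.*

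(a) *For every $p_0\in\mathcal C$, properties (i)–(iii) of Theorem 3 hold for almost every operator.*

(b) *Let $p_0$ be drawn from a fixed Borel probability measure on $\mathcal C$. Then, for almost every operator, (i)–(iii) hold with probability one.*

(c) *Let $\mathcal K=\mathbb R^{n+1}_+$ and $b=(1,\dots,1)$. For every symmetric matrix $A$ and every $p_0\in\mathcal C$, properties (i)–(iii) hold for $A+\operatorname{diag}(y)+t\,bb^\top$ for almost every $(y,t)\in\mathbb R^{n+1}\times\mathbb R$.*

**Proof** The iterates depend continuously on the operator and on $p_0$. Hence the pairs for which (i)–(iii) fail form a Borel set.

Choose $b$ with $\Pi_Fb\ne0$ for every nonzero face $F$. For each such $F$, with $l=\dim F$, the determinant $\det[\Pi_Fb,A_F\Pi_Fb,\dots,A_F^{l-1}\Pi_Fb]$ is a nonzero polynomial in $A$. Thus $(A,b)$ is $\mathcal K$-cyclic for almost every $A$. By Theorem 3, almost every line with direction $b\otimes b$ contains only countably many exceptional operators. Fubini's theorem gives (a), and a second application gives (b).

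In (c), the faces correspond to principal submatrices. For $A+\operatorname{diag}(y)$, each of the above determinants is a polynomial in $y$ whose part of highest degree is a Vandermonde determinant. So $(A+\operatorname{diag}(y),b)$ is $\mathcal K$-cyclic for almost every $y$. Apply Theorem 3 and Fubini's theorem again. □

The following example, in the spirit of [9], shows that the exceptional set cannot be dropped, even if the initial point is random.

**Example 1** Let $\mathcal K=\mathbb R^3_+$, $b=(1,1,1)$, $0<\alpha\Delta(A)<c_*$ and

$$A=\begin{pmatrix}0&0&1\\0&-1&2\\1&2&1\end{pmatrix}.$$

The diagonal entries are distinct and $\det[b,Ab,A^2b]=-9$, so $(A,b)$ is $\mathcal K$-cyclic. At $p=(\cos s,0,\sin s)$, the second coordinate of $g(p)$ is $4\sin s$, and the third tends to $2$ as $s\to0$. Hence, for small $s>0$, the last two coordinates of $z(p)$ are negative. By continuity, a nonempty open subset of $\mathcal C$ is mapped in one step to $\bar p=(1,0,0)$.

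This point is stationary and $f(\bar p)=0$. However, $f(\cos s,\sin s,0)=-\sin^2s$. Thus $\bar p$ is not a local minimizer, and these runs miss the fact that $A$ is not copositive. For each of these initial points, Theorem 3 guarantees a strict local minimizer for all but countably many admissible matrices $A+t\,bb^\top$.

### 4.2 Lorentz cone

Let $\mathbb V=\mathbb R^n\times\mathbb R$ and $\mathcal K=\{(y,r):\|y\|\le r\}$. Write

$$A=\begin{pmatrix}H&a\\a^\top&a_0\end{pmatrix},\qquad J=\begin{pmatrix}-I&0\\0&1\end{pmatrix}.$$

Let $h$ be the least eigenvalue of $H$, with eigenspace $\mathcal E$. We have $N(p)=\{-\mu Jp:\mu\ge0\}$ on the boundary of $\mathcal K$, and $N(p)=\{0\}$ in its interior. Hence every stationary point satisfies

$$Ap-f(p)p=\mu Jp\quad\text{for some }\mu\ge0.\tag{14}$$

The next lemma is the easy direction of the criterion of Loewy and Schneider [17].

**Lemma 6** *If $p\in\mathcal C$ satisfies (14) and $h-f(p)+\mu\ge0$, then $f(p)=f^*$.*

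**Proof** The operator $Q=A-f(p)I-\mu J$ annihilates $p$. Its quadratic form is nonnegative on the hyperplane $r=0$, which together with $p$ spans $\mathbb V$. So $Q$ is positive semidefinite. For $q\in\mathcal C$, it follows that $f(q)-f(p)\ge\mu\langle Jq,q\rangle\ge0$. □

**Theorem 4** *Let $\mathcal K$ be the Lorentz cone, $0<\alpha\Delta(A)<c_*$ and $p_0=(y_0,r_0)\in\mathcal C$. Suppose that some $v\in\mathcal E$ satisfies*

$$\langle y_0,v\rangle\ge0\ge\langle a,v\rangle,\qquad\text{with at least one inequality strict.}\tag{15}$$

*Then $f(p_k)\to f^*$, and every cluster point is a global minimizer. In particular, this holds:*

(a) *for $p_0=(0,1)$, if $a$ is not orthogonal to $\mathcal E$;*

(b) *for at least one of the initial points $(y_0,r_0)$ and $(-y_0,r_0)$, if $y_0$ is not orthogonal to $\mathcal E$.*

**Proof** By Theorem 2, $f(p_k)$ decreases to some $\bar\lambda$ and all cluster points are stationary. Assume that $\bar\lambda>f^*$. By Lemma 6, the multiplier in (14) satisfies

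$$0\le\mu<\bar\lambda-h\tag{16}$$

at every cluster point. In particular, $f(p_k)>h$ for all $k$.

Write $p_k=(y_k,r_k)$, $\rho(p)=\|P_{\mathcal K}z(p)\|$ and $\sigma(p)=\|z(p)-P_{\mathcal K}z(p)\|$. The description of $N(p_{k+1})$ gives

$$z(p_k)=\rho(p_k)\,p_{k+1}-\sigma(p_k)\,Jp_{k+1}.$$

Take the inner product with $(v,0)$ and put $\xi_k=\langle y_k,v\rangle$. We obtain

$$\big(\rho(p_k)+\sigma(p_k)\big)\xi_{k+1}=\big(1+2\tau(p_k)(f(p_k)-h)\big)\xi_k-2\tau(p_k)\,r_k\langle a,v\rangle.$$

Since $r_k>0$, condition (15) implies that $\xi_k>0$ for all $k\ge1$, and that

$$\xi_{k+1}\ge\Theta(p_k)\,\xi_k,\qquad\Theta(p):=\frac{1+2\tau(p)(f(p)-h)}{\rho(p)+\sigma(p)}.$$

The function $\Theta$ is continuous on $\mathcal C$. At a cluster point $\bar p$, we have $\rho(\bar p)=1$ and $\sigma(\bar p)=2\tau(\bar p)\mu$, so $\Theta(\bar p)>1$ by (16). By compactness, $\liminf_k\Theta(p_k)>1$. Then $\xi_k\to\infty$, which is impossible. Hence $\bar\lambda=f^*$.

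For (a), choose $v\in\mathcal E$ with $\langle a,v\rangle<0$. For (b), choose $v\in\mathcal E$ with $\langle y_0,v\rangle\ne0$, and fix its sign so that $\langle a,v\rangle\le0$. Then one of $\pm y_0$ satisfies (15). □

**Remark 2** Draw $y_0$ uniformly from the ball $\|y\|\le1/\sqrt2$ and put $r_0=\sqrt{1-\|y_0\|^2}$. For every $A$, case (b) applies with probability one. The smaller of the two limiting values is then $f^*$, so $A$ is copositive with respect to the Lorentz cone if and only if both limits are nonnegative.

## 5 Conclusions

We determined the optimal constant step-size bound of the gradient projection method on the sphere, both for functions with Lipschitz gradient and for quadratic forms. For quadratic forms and step-sizes below this bound, we strengthened the stationarity theorem of [1] to strict local optimality on polyhedral cones, for almost every operator, and to global optimality on the Lorentz cone, for every operator and suitable initial points.

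On a polyhedral cone the minimizer found may be only local, so a nonnegative limit does not certify copositivity. The exceptional set in Theorem 3 depends on the step-size and on the initial point. Theorems 1(i) and 2(i) apply to the positive semidefinite cone, but Theorem 3 does not. Its proof uses the fact that, on the final face, the iterates attracted to a saddle point lie in a hyperplane orthogonal to an eigenvector. Whether Corollary 1 has an analogue for the positive semidefinite cone remains open.
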